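# A Short Proof of the Convergence of Averaged Entropic Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Censor and Reich proved that iterated averaging of entropic projections onto a measurable family of closed convex sets converges to a point of almost all the sets, provided that such a point exists and that the closed convex hull of the sets lies in $\mathbf{R}^n_{++}$. We give a short, self-contained proof of this theorem. Its only estimates are the first order condition for a minimum and the inequality $\ln t\le t-1$. The same proof works without the condition on the hull, for closed convex subsets of $\mathbf{R}^n_+$ which each meet $\mathbf{R}^n_{++}$ and have an almost common point, possibly on the boundary.

**Keywords:** stochastic convex feasibility problem, entropic projection, Bregman projection, Hellinger distance

## 1. Introduction

**1.1.** This paper concerns the following *stochastic convex feasibility problem* (*SCFP*), which goes back to Butnariu and Flåm [6]. Let $(\Omega,\mathcal A,\mu)$ be a probability space, and let $Q_\omega\subseteq\mathbf{R}^n_{++}$, $\omega\in\Omega$, be nonempty convex sets which are closed in $\mathbf{R}^n$. The family is assumed to be *measurable*: $\{\omega\mid Q_\omega\cap F\neq\emptyset\}\in\mathcal A$ whenever $F\subseteq\mathbf{R}^n$ is closed. *The task is to find an element of the set*

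$$C:=\{z\in\mathbf{R}^n\mid z\in Q_\omega\ \text{for almost all }\omega\in\Omega\} \tag{1}$$

*of almost common points, which is assumed to be nonempty.* These assumptions are in force throughout Sections 2 and 3.

**1.2.** The Bregman distance of the negentropy $\sum_i x_i\ln x_i$ is

$$D(y,x)=\sum_{i=1}^n\Big[y_i\ln\frac{y_i}{x_i}+x_i-y_i\Big],\qquad y\in\mathbf{R}^n_+,\quad x\in\mathbf{R}^n_{++}, \tag{2}$$

where $0\ln 0=0$. The *entropic projection* $\Pi_\omega(x)$ is the minimizer of $D(\cdot,x)$ over $Q_\omega$. The *averaged entropic projection method* (*AEPM*) starts from any $x^0\in\mathbf{R}^n_{++}$ and iterates

$$x^{k+1}=\Pi(x^k),\qquad\text{where}\quad \Pi(x):=\int_\Omega\Pi_\omega(x)\,d\mu(\omega). \tag{3}$$

Butnariu, Censor and Reich [5, Theorem 3.3] proved that this sequence exists and converges to a point of $C$ when $\mu$ is complete and

$$S:=cl\,\mathrm{conv}\Big(\bigcup_{\omega\in\Omega}Q_\omega\Big)\subseteq\mathbf{R}^n_{++}. \tag{4}$$

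We prove the same conclusion in Theorem 3.2, using neither completeness nor (4).¹

**1.3.** The proof in [5] develops a theory of moduli of local convexity and shows that entropic projections are continuous. It then shows that the *proximity function* $\Phi(x)=\int_\Omega D(\Pi_\omega(x),x)\,d\mu(\omega)$ is convex and differentiable, and that $\nabla\Phi(x^k)\to0$.

Butnariu and Iusem [7] and Butnariu, Iusem and Burachik [8] carried the theory of these moduli, and the averaging method, to Banach spaces. Averages of finitely many Bregman projections were studied by Byrne and Censor [9] and by Bauschke and Combettes [3].² Kostic and Salzo [10] treat a related method which projects onto one randomly chosen set at each step. They use only the lower semicontinuity of $\Phi$, which they derive from Fatou's lemma and the continuity of the Bregman distance to a convex set.

**1.4.** The proof given here needs no regularity property of $\Phi$, $\Pi_\omega$ or $\Pi$ as a function of $x$. We measure each step by the Euclidean distance between $\sqrt{\Pi_\omega(x^k)}$ and $\sqrt{x^k}$, with square roots taken coordinatewise. A three-line estimate shows that the squares of these distances are summable for almost every $\omega$. Each cluster point of the iterates is then a limit of points of $Q_\omega$, and it belongs to $Q_\omega$ because that set is closed.

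The ingredients have earlier sources, and our contribution is the way they are combined.

- The use of the decreasing sequence $D(z,x^k)$ goes back to Bregman [4], and the last step of our proof is also the last step in [5].
- Lemma 2.1 is the classical comparison of the Hellinger and Kullback–Leibler distances (see [13, Section 2.4]).
- Proposition 2.2 uses standard arguments (see [2] and [12, Chapter 14]).
- Lemma 3.1 is a variant of the descent inequality implicit in [5, (35)–(36)] and used in [7].
- Summing residuals under the integral sign is a familiar device. For a recent use in Hilbert space, see Madariaga [11, proof of Theorem 4.3].

No result of these works is invoked in our proofs.

## 2. A square root estimate: existence of $\Pi(x)$

**2.1.** We apply the inequality

$$\ln t\le t-1,\qquad t>0, \tag{5}$$

twice. The first application compares $D$ with a Euclidean distance.

**Lemma.** *If $y\in\mathbf{R}^n_+$ and $x\in\mathbf{R}^n_{++}$, then*

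$$\|\sqrt y-\sqrt x\|^2\le D(y,x). \tag{6}$$

**Proof:** For $y_i>0$, inequality (5) gives

$$y_i\ln(y_i/x_i)=-2y_i\ln\sqrt{x_i/y_i}\ \ge\ 2y_i-2\sqrt{x_iy_i}.$$

For $y_i=0$, the first and last expressions both vanish. Add $x_i-y_i$ and sum over $i$. □

**2.2.** The next result shows that the iteration (3) is well defined.

**Proposition.** *Let $x\in\mathbf{R}^n_{++}$.*

(i) *For each $\omega$, the projection $p=\Pi_\omega(x)$ exists, is unique, and satisfies*

$$\sum_{i=1}^n (z_i-p_i)\ln\frac{p_i}{x_i}\ge0\qquad\text{for all }z\in Q_\omega. \tag{7}$$

(ii) *The mapping $\omega\mapsto\Pi_\omega(x)$ is integrable, and $\Pi(x)\in\mathbf{R}^n_{++}$.*

**Proof:** The function $h=D(\cdot,x)$ is continuous and strictly convex on $\mathbf{R}^n_+$. By (6), its level sets $L_r=\{y\in\mathbf{R}^n_+\mid h(y)\le r\}$ are compact. Hence $h$ attains its minimum on every nonempty closed subset of $\mathbf{R}^n_+$.

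(i) The minimizer $p$ over the convex set $Q_\omega$ is unique by strict convexity. Since $p\in\mathbf{R}^n_{++}$, the function $h$ is differentiable at $p$, and (7) is the first order condition $\langle\nabla h(p),z-p\rangle\ge0$.

(ii) For a closed set $F\subseteq\mathbf{R}^n$, let $m_F(\omega)$ be the minimum of $h$ over $Q_\omega\cap F$, or $+\infty$ if this set is empty. The function $m_F$ is measurable, because $m_F(\omega)\le r$ exactly when $Q_\omega$ meets the closed set $F\cap L_r$. By uniqueness,

$$\{\omega\mid\Pi_\omega(x)\in F\}=\{\omega\mid m_F(\omega)=m_{\mathbf{R}^n}(\omega)\}\in\mathcal A.$$

Thus $\omega\mapsto\Pi_\omega(x)$ is measurable. Fix $z\in C$. Almost all values of this mapping lie in the compact set $L_{h(z)}$, so it is integrable. Its coordinates are positive, and therefore so are their integrals. □

## 3. Convergence of the AEPM

**3.1.** The second application of (5) bounds the effect of one step.

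**Lemma.** *If $z\in C$ and $x\in\mathbf{R}^n_{++}$, then*

$$\int_\Omega\big\|\sqrt{\Pi_\omega(x)}-\sqrt x\big\|^2d\mu(\omega)\le D(z,x)-D(z,\Pi(x)). \tag{8}$$

**Proof:** Write $p=\Pi_\omega(x)$ and $y=\Pi(x)$. For almost all $\omega$ we have $z\in Q_\omega$. For these $\omega$, apply (6), then (7), and then (5) with $t=p_i/y_i$:

$$\begin{aligned}
\|\sqrt p-\sqrt x\|^2&\le\sum_{i=1}^n\Big[p_i\ln\frac{p_i}{x_i}+x_i-p_i\Big]\\
&\le\sum_{i=1}^n\Big[z_i\ln\frac{p_i}{x_i}+x_i-p_i\Big]\\
&\le\sum_{i=1}^n\Big[z_i\ln\frac{y_i}{x_i}+z_i\Big(\frac{p_i}{y_i}-1\Big)+x_i-p_i\Big].
\end{aligned}$$

The last line is affine in $p$, so integrating it over $\Omega$ replaces $p$ by $y$. The result is $\sum_i[z_i\ln(y_i/x_i)+x_i-y_i]$, which equals $D(z,x)-D(z,y)$. □

**3.2.** We can now prove the convergence theorem.

**Theorem.** *Under the assumptions of Section 1.1, for each $x^0\in\mathbf{R}^n_{++}$ the sequence (3) exists and converges to an almost common point of the sets $Q_\omega$.*

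**Proof:** The sequence exists by Proposition 2.2. Fix $z\in C$. By (8), the nonnegative numbers $D(z,x^k)$ are nonincreasing. Hence (6) shows that $\{x^k\}$ is bounded, and some subsequence $\{x^{k_j}\}$ converges to a point $x^*$.

Summing (8) over the iterates and using monotone convergence, we get

$$\int_\Omega\sum_{k=0}^\infty\big\|\sqrt{\Pi_\omega(x^k)}-\sqrt{x^k}\big\|^2d\mu(\omega)\le D(z,x^0)<\infty.$$

For almost every $\omega$ the series therefore converges, and its terms tend to zero. For such $\omega$, the points $\Pi_\omega(x^{k_j})$ of the closed set $Q_\omega$ converge to $x^*$. Thus $x^*\in C$, and in particular $x^*\in\mathbf{R}^n_{++}$.

We may now take $z=x^*$ in (8). The sequence $D(x^*,x^k)$ is nonincreasing, and by (2) it tends to zero along the indices $k_j$. So it tends to zero, and (6) gives $x^k\to x^*$. □

## 4. An example and comments

**4.1.** The proof never requires a lower bound on the coordinates of the iterates. It therefore also covers solutions on the boundary of the orthant.

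**Corollary.** *Let $Q_\omega\subseteq\mathbf{R}^n_+$, $\omega\in\Omega$, be a measurable family of closed convex sets, each of which meets $\mathbf{R}^n_{++}$, and suppose that $C\neq\emptyset$. Then, for each $x^0\in\mathbf{R}^n_{++}$, the sequence (3) exists in $\mathbf{R}^n_{++}$ and converges to a point of $C$.*

**Proof:** The inclusion $Q_\omega\subseteq\mathbf{R}^n_{++}$ was used for two purposes only.

The first was to ensure that $p=\Pi_\omega(x)\in\mathbf{R}^n_{++}$. To see that this still holds, take $q\in Q_\omega\cap\mathbf{R}^n_{++}$. For $0<t<1$,

$$\frac{d}{dt}\,D\big(p+t(q-p),x\big)=\sum_{i=1}^n(q_i-p_i)\ln\frac{p_i+t(q_i-p_i)}{x_i}.$$

If some $p_i$ were zero, this derivative would tend to $-\infty$ as $t\searrow0$, contradicting the minimality of $p$.

The second was to deduce $D(x^*,x^{k_j})\to0$ from $x^{k_j}\to x^*$. This also still holds, because an index $i$ with $x_i^*=0$ contributes to (2) the term $x_i^{k_j}$, which tends to zero. □

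**4.2.** For example, let $\Omega=[1,2]$ with Lebesgue measure, and let

$$Q_\omega=\{y\in\mathbf{R}^2_+\mid y_1+\omega y_2=1\}.$$

The family has a compact graph, so it is measurable, and each $Q_\omega$ meets $\mathbf{R}^2_{++}$. The only almost common point is $(1,0)$, so condition (4) fails and the theorem of [5] does not apply. Corollary 4.1 shows that the AEPM converges to $(1,0)$ from every starting point in $\mathbf{R}^2_{++}$.

**4.3.** The saving over earlier arguments comes at three points.

First, the residual is related to feasibility through the differentiability of $\Phi$ in [5], and through its lower semicontinuity in [10, Proposition 3.5]. Here the closedness of each $Q_\omega$ suffices.

Second, both works confine the iterates to a compact subset of the open domain, where those properties are available. Here a cluster point is positive simply because it lies in some $Q_\omega$.

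Third, small Bregman distances are converted into small Euclidean distances by moduli of local convexity in [5], and by general properties of Legendre functions and a sequential consistency condition in [10] (see [1] for the general framework). Here the one inequality (6) does this. It also yields the existence and integrability of the projections and the boundedness of the iterates.

Our argument is specific to the negentropy on $\mathbf{R}^n$. It does not replace the Banach space results of [7, 8].

## Notes

1. If closedness of $Q_\omega$ is understood relative to $\mathbf{R}^n_{++}$, then (4) implies closedness in $\mathbf{R}^n$, since $cl\,Q_\omega\subseteq S\subseteq\mathbf{R}^n_{++}$. So Theorem 3.2 contains the theorem of [5] under either reading. The auxiliary assertion $\Pi(x)\in S$ of [5] is not needed here. It follows by integrating each linear inequality that is valid on $S$.
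2. Our account of [3, 7, 9] is from memory, and that of [8] rests on its abstract. The detailed comparison in Section 4.3 is therefore limited to [5] and [10].
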